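\documentclass[12pt,a4paper]{article}
\usepackage[margin=25truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem,hyperref}
\setlist[enumerate]{label=(\roman*)}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\LCB}{\mathrm{LCB}}
\newcommand{\1}{\boldsymbol{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\uR}{\underline{R}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}

\title{Efficient PAC-Bayes Bounds for\\ Reward-Certified Outcome Weighted Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
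A treatment rule learned from proxy rewards should come with a lower confidence bound on its true value.
The PAC-Bayes bound of Ishikawa and Tamano provides one, but its penalty is proportional to the inverse of the smallest propensity, and it charges as much for the outcome model as for the policy.
We construct a bound whose leading term is the semiparametric efficient one when the outcome model is correct.
The complexity of that model enters only at order $1/n$.
The bound needs neither overlap nor sample splitting, its maximizer is a general Bayes posterior, and it also certifies a deterministic rule.
A pathwise inequality shows that its learning rates can be tuned with no $\log n$ or $\log\log n$ cost.
We prove that the leading constant cannot be improved by any procedure, and that the second-order term is unavoidable for procedures that stay in the policy class.
Under arbitrarily weak overlap, a version of the bound attains a Kullback--Leibler modulus that limits every valid procedure, up to a universal constant and the cost of the outcome model.
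\end{abstract}

\section{Introduction}

\subsection{Background}

An individualized treatment rule (ITR) chooses a treatment from a patient's covariates.
It is judged by its value, the mean reward it would produce in the population.
Outcome weighted learning \citep{zhao2012} searches for a good rule by maximizing a weighted estimate of this value.
When the recorded reward may overstate the utility of interest, one also wants a finite-sample guarantee on the latent value of the selected rule.

\citet{ishikawa2026} obtain such a guarantee with their method PROWL.
They replace the reward by a certified lower reward and place a prior on a policy parameter and a nuisance parameter.
Their main theorem (Theorem~3 there) bounds the latent value of every Gibbs policy from below by an empirical value minus a penalty, and identifies the maximizer as a general Bayes update.
Even at the best learning rate, the penalty is
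\begin{equation}\label{eq:old}
\Bigl(\frac2\varepsilon-1\Bigr)\sqrt{\frac{K_\cB+K_\cA+\log(1/\delta)}{2n}} .
\end{equation}
Here $\varepsilon$ is a lower bound on all propensities, and $K_\cB$ and $K_\cA$ are the policy and nuisance parts of the Kullback--Leibler divergence from the prior.
The penalty ignores the variance of the score.
It therefore charges for a rich nuisance model and gives no credit for the variance that the model removes.

We construct a statistic $\hat L$ that is a $(1-\delta)$ lower confidence bound for the latent value of the learned policy.
Under the assumptions of \citet{ishikawa2026}, for each fixed comparator and $0<x\le\log(1/\delta)$, with probability at least $1-4e^{-x}$ it falls below the comparator's certified value by at most
\begin{equation}\label{eq:new}
\bigl(\sqrt{2\bar k}+\sqrt{2x}\bigr)\sqrt{\frac{\sigma^2}{n}+\frac{8K_\cA}{(n\varepsilon)^2}}+\frac{25\bar k}{n\varepsilon},
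\qquad
\bar k=K_\cB+2\log(1+K_\cB)+6+\log\frac1\delta .
\end{equation}
Here $\sigma^2$ is the variance of the comparator's score.
It is always below $1/\varepsilon$, and it is the efficient variance when the nuisance is correct.

Our contributions are as follows.
(i) We prove a PAC-Bayes bound with an exact general Bayes maximizer, in which only the policy divergence is subtracted (Theorem~\ref{thm:pac}).
(ii) We prove a deterministic inequality for self-tuned learning rates (Proposition~\ref{prop:rate}) and deduce \eqref{eq:new}, our main result (Theorem~\ref{thm:oracle}).
(iii) Without any overlap condition, we attain a distribution-specific lower bound up to a constant and the cost of the nuisance (Theorems~\ref{thm:cap} and~\ref{thm:instance}).
(iv) We show that the constant in $\sigma\sqrt{2K_\cB/n}$ and the term $\sqrt{K_\cA K_\cB}/(n\varepsilon)$ are both necessary (Theorem~\ref{thm:minimax}).

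\subsection{Related Work}

The results draw on two literatures: pessimistic policy learning and confidence bounds by betting.

In policy learning, bounds that depend only on the coverage of the comparator are due to \citet{jin2022} and \citet{gabbianelli2024}, among others.
The PAC-Bayes bound of \citet{sakhi2024} involves a smoothed second moment of the inverse-probability-weighted (IPW) reward $T$ and needs a tuning parameter.
For $M$ rules, \citet{ryu2025} remove the tuning.
Their regret bound has leading term $\sqrt{48\Var(T)F/n}$, where $F\ge2\log(M/\delta)+\frac12\log n$.
Relative to this, our bound replaces the IPW variance by the efficient variance, has the optimal constant, has no $\log n$, and covers general priors.
The first difference can change the rate: for a constant reward $1/2$ and propensity $\varepsilon$, we have $\Var(T)=(1-\varepsilon)/(4\varepsilon)$, while the efficient variance is zero.
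\citet{athey2021} use efficient scores and allow unknown propensities, but their guarantee is asymptotic and assumes overlap.
\citet{mou2022} study the finite-sample effect of nuisance complexity on the estimation of one functional.

In the betting literature, predictable plug-in learning rates come from \citet{wsr2024}, and truncated doubly robust scores with a predictable regression come from \citet{ws2024}.
For one bounded mean under i.i.d.\ sampling, asymptotically sharp widths are proved by \citet{voracek2025} and, with the Gaussian quantile, by \citet{martinez2026}.
\citet{ming2026} show that the bet can be optimized in hindsight at no cost for independent scores, which removes the $\log n$ above for IPW.
They also show that their inequality fails for sequentially dependent scores, and ours are of that kind.
The variance-sensitive PAC-Bayes bounds of \citet{mhammedi2019} and \citet{jang2023} pay a tuning cost that grows with $n$; the former already uses online estimates as control variates.
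Proposition~\ref{prop:rate} holds for every sequence and every $n$, and to our knowledge it is new.

The closest work on instance optimality is \citet{wang2026}.
For finite outcome spaces, it characterizes the duration of sequential certification, to first order as $\delta\to0$, by a Kullback--Leibler projection that preserves the propensities.
Our modulus inverts a projection of the same kind, in the manner of \citet{donoho1991}.
We attain it at a fixed sample size, on general covariate spaces, with constants free of the distribution.
The description of such a modulus by truncation follows the idea of \citet{dang2023} for mean estimation.

\subsection{Organization of the Article}

Section~\ref{sec:prelim} fixes the model.
Section~\ref{sec:method} develops the bound and its guarantees, and Section~\ref{sec:lower} gives the lower bounds.
Section~\ref{sec:discussion} describes what remains open.
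Auxiliary lemmas and all proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Setup}

The sample consists of i.i.d.\ copies $Z_1,\dots,Z_n$ of $Z=(X,A,R)\sim P$, with Euclidean covariates $X$, treatment $A\in\{-1,1\}$ and proxy reward $R\in[0,1]$.
The target reward $R^\ast\in[0,1]$ is latent.
Potential outcomes are written $R^a$ and $(R^\ast)^a$, and the target value of an ITR $d$ is $V^\ast(d)=\EE[(R^\ast)^{d(X)}]$.
As in \citet{ishikawa2026}, the propensity $\pi(a\mid x)=\PP(A=a\mid X=x)$ is known.

\begin{assumption}[Identification]\label{ass:id}
Almost surely $R=R^A$ and $R^\ast=(R^\ast)^A$. The potential outcomes are independent of $A$ given $X$.
\end{assumption}

Propensities may vanish.
We say that \emph{strict overlap} holds if $\pi\ge\varepsilon>0$, and we assume it only where stated.

\subsection{Reward Uncertainty}

\begin{assumption}[Reward certificate]\label{ass:cert}
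A known measurable function $U$ with values in $[0,1]$ satisfies $R^\ast\ge R-U(X,A,R)$ almost surely.
\end{assumption}

Both assumptions are in force throughout.
Let $\uR=(R-U)_+$. For a rule $d$, put
\[
I=\1\{A=d(X)\},\qquad p=\pi(d(X)\mid X),\qquad T=\frac{I\uR}{p},\qquad \mu=\EE[T\mid X].
\]
A ratio with denominator $p$ is taken to be zero where $p=0$.
Where $p>0$, $\mu$ is the regression of $\uR$ in the arm chosen by $d$.
The certified value is $V_{\uR}(d)=\EE[T]$.
Since $\uR\le R^\ast$, Assumption~\ref{ass:id} gives
\begin{equation}\label{eq:dom}
V_{\uR}(d)\le\EE[IR^\ast/p]=\EE\bigl[(R^\ast)^{d(X)}\1\{p>0\}\bigr]\le V^\ast(d).
\end{equation}

\subsection{Policy Class}

Let $\cB$ and $\cA$ be standard Borel spaces indexing jointly measurable rules $d_\beta(x)$ and nuisance functions $\nu_{a,\alpha}(x)\in[0,1]$.
The prior is nonrandom, and we factor it as $\Pi(\dd\beta)\Pi_\beta(\dd\alpha)$.
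The divergence of another distribution $Q(\dd\beta)\rho_\beta(\dd\alpha)$ from the prior is $K_\cB+K_\cA$, where
\[
K_\cB=\KL(Q\|\Pi),\qquad K_\cA=\EE_{\beta\sim Q}\KL(\rho_\beta\|\Pi_\beta).
\]
The Gibbs policy $d_Q$ has value $V^\ast(d_Q)=\EE_QV^\ast(d_\beta)$.

Each $\beta$ also carries a \emph{cap} $B_\beta$, measurable in $\beta$, with $\inf_\beta B_\beta>0$.
The same rule may appear in $\cB$ with several caps.
When $\beta$ is fixed we write $B=B_\beta$, and $I,p,T,\mu$ refer to $d_\beta$.

\section{Proposed Method}\label{sec:method}

We first learn the nuisance along the sample (Section~\ref{sec:score}) and build a PAC-Bayes bound from the resulting scores (Section~\ref{sec:pac}).
We then tune the learning rates (Section~\ref{sec:rate}) and the cap (Section~\ref{sec:cap}).

\subsection{Certified Value Representation}\label{sec:score}

Fix $\beta$ and write $\nu_\alpha=\nu_{d_\beta(X),\alpha}(X)$.
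The capped score and capped value are
\[
\Gamma^\alpha(Z)=T\wedge B+\Bigl(1-\frac Ip\Bigr)(\nu_\alpha\wedge Bp),
\qquad
V_\beta=\EE[T\wedge B]=V_{\uR}(d_\beta)-\EE(T-B)_+ .
\]
For a distribution $\rho$ on $\cA$, let $\sigma_\beta^2(\rho)=\EE_{\alpha\sim\rho}\Var\Gamma^\alpha(Z)$.
Define $\hat\sigma_\beta^2(\rho)$ in the same way from the sample variance with divisor $n$.

Under strict overlap the cap $B=1/\varepsilon$ is inactive.
Then $V_\beta=V_{\uR}(d_\beta)$, and $\Gamma^\alpha$ is the doubly robust score used by PROWL.
It equals $Y+(I/p-1)(Y-\nu_\alpha)$, where $Y$ is the potential certified reward under $d_\beta$, so its variance is at most $1/4+(1-\varepsilon)/\varepsilon<1/\varepsilon$.
At $\nu_\alpha=\mu$ this variance is the semiparametric efficiency bound.

We weight each nuisance function by the variability of its past scores.
Let $m_i^\alpha$ be the average of $\Gamma^\alpha(Z_1),\dots,\Gamma^\alpha(Z_{i-1})$, with $m_1^\alpha=0$, and let $\xi_i^\alpha=\Gamma^\alpha(Z_i)-m_i^\alpha$. Define
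\begin{gather*}
\hat\rho_i(\dd\alpha)\propto\exp\Bigl\{-\frac1{8B^2}\sum_{j<i}(\xi_j^\alpha)^2\Bigr\}\Pi_\beta(\dd\alpha),\\
\Gamma_i=\EE_{\alpha\sim\hat\rho_i}\Gamma^\alpha(Z_i),\qquad
\xi_i=\EE_{\alpha\sim\hat\rho_i}\xi_i^\alpha,\qquad
S_i=\sum_{j\le i}\xi_j^2 .
\end{gather*}
This applies exponential weights \citep{kivinen1999} to the variance criterion of \citet{rubin2008}.

\begin{proposition}[Split-free nuisance aggregation]\label{prop:score}
For every $\beta$ and $i$, we have $|\Gamma_i|\le B$, $|\xi_i|\le2B$ and $\EE[\Gamma_i\mid Z_{1:i-1}]=V_\beta\le V^\ast(d_\beta)$.
For every sample and every $\rho$,
\[
\sqrt{S_n}\le\sqrt{n\hat\sigma_\beta^2(\rho)+8B^2\KL(\rho\|\Pi_\beta)}+2.57B .
\]
\end{proposition}
The proof is in Appendix~\ref{pf:score}.
The nuisance divergence is added to a sum of $n$ squared residuals, which is why it will matter only at second order.

\subsection{PAC-Bayes Bound and General Bayes Update}\label{sec:pac}

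For each $\beta$, let the learning rates $\lambda_i\in(0,1/(2B_\beta))$ be measurable functions of $(\beta,Z_{1:i-1})$. Put
\[
\Lambda_\beta=\sum_{i=1}^n\lambda_i,\qquad
\Psi_\beta=\sum_{i=1}^n\frac{\lambda_i^2\xi_i^2}{2(1-2B\lambda_i)},\qquad
G_\beta=\sum_{i=1}^n\lambda_i\Gamma_i-\Psi_\beta .
\]
For $Q\ll\Pi$, let $Q^\Lambda(\dd\beta)\propto\Lambda_\beta Q(\dd\beta)$ and
\[
\LCB(Q)=\frac{\EE_QG_\beta-\KL(Q\|\Pi)-\log(1/\delta)}{\EE_Q\Lambda_\beta}.
\]

\begin{theorem}[PAC-Bayes bound, exact update and derandomization]\label{thm:pac}
Let $\delta\in(0,1)$.
\begin{enumerate}
\item With probability at least $1-\delta$, $V^\ast(d_{Q^\Lambda})\ge\LCB(Q)$ for all $Q\ll\Pi$.
\item The equation $\int\exp(G_\beta-v\Lambda_\beta)\,\Pi(\dd\beta)=1/\delta$ has a unique root $v=\hat L$.
This root is the maximum of $\LCB$, and the unique maximizer is
\[
\hat Q(\dd\beta)=\delta\exp(G_\beta-\hat L\Lambda_\beta)\,\Pi(\dd\beta).
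\]
\item If $\hat\beta$ is drawn once from $\hat Q$, the deterministic rule $d_{\hat\beta}$ satisfies $V^\ast(d_{\hat\beta})\ge\hat L$ with probability at least $1-\delta$ over the sample and the draw.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{pf:pac}.
The exponent in $\hat Q$ is a sum of one loss per observation, so $\hat Q$ is a general Bayes posterior \citep{bissiri2016} for a sequential loss.
Part (iii) uses the single-draw argument of \citet{catoni2007} and \citet{blanchard2007}.
It shows that the number certifying the Gibbs policy also certifies a deterministic rule.

If the cap and the rate are constants $B$ and $\lambda$, then $Q^\Lambda=Q$.
Proposition~\ref{prop:score} and Minkowski's inequality turn part (i) into the following bound, simultaneous over all $Q$ and $(\rho_\beta)$:
\begin{multline*}
V^\ast(d_Q)\ge\EE_Q\Bigl[\frac1n\sum_i\Gamma_i\Bigr]-\frac{K_\cB+\log(1/\delta)}{\lambda n}\\
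-\frac{\lambda}{2(1-2B\lambda)}\Biggl(\sqrt{\EE_Q\hat\sigma^2_\beta(\rho_\beta)+\frac{8B^2K_\cA}{n}}+\frac{2.57B}{\sqrt n}\Biggr)^2 .
\end{multline*}
In the same parametrization, the PROWL penalty is $\{K_\cB+K_\cA+\log(1/\delta)\}/(\lambda n)+\lambda(2/\varepsilon-1)^2/8$.

\subsection{Learning-rate Selection}\label{sec:rate}

The best constant rate depends on $S_n$, which is not known in advance.
Given a level $k>0$, we use
\begin{equation}\label{eq:rate}
\lambda_i=\frac{\sqrt{2ki/n}}{a_{i-1}},\qquad a_i=\sqrt{S_i}+2B\bigl(1+\sqrt{2k}\bigr),\qquad S_0=0 .
\end{equation}

\begin{proposition}[Pathwise tuning]\label{prop:rate}
For every sequence $\xi_1,\dots,\xi_n\in[-2B,2B]$, the rates \eqref{eq:rate} lie in $(0,1/(2B))$ and satisfy
\[
\frac{k+\Psi_\beta}{\Lambda_\beta}\le\frac{\sqrt{2k}\,a_n}{n}=\frac{\sqrt{2kS_n}}{n}+\frac{2B(2k+\sqrt{2k})}{n}.
\]
\end{proposition}
The proof is in Appendix~\ref{pf:rate}.
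For any constant rate, even one chosen in hindsight, the left side is at least $\sqrt{2kS_n}/n$.
The predictable rates therefore lose nothing in the leading term, however the residuals change while the nuisance is being learned.

To state the main result, write
\[
\cE_n(k,x,\sigma^2,K,B)=\bigl(\sqrt{2k}+\sqrt{2x}\bigr)\sqrt{\frac{\sigma^2}{n}+\frac{8B^2K}{n^2}}+\frac{25Bk}{n}.
\]

\begin{theorem}[Efficient oracle inequality]\label{thm:oracle}
Use the rates \eqref{eq:rate}. The comparators below are nonrandom but may depend on $P$.
\begin{enumerate}
\item Fix $\beta$, $\rho$, $k\ge1$ and $0<x\le k$, and let $L_\beta=(G_\beta-k)/\Lambda_\beta$.
Then $\PP(L_\beta>V_\beta)\le e^{-k}$, and with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:single}
L_\beta\ge V_\beta-\cE_n\bigl(k,x,\sigma_\beta^2(\rho),\KL(\rho\|\Pi_\beta),B_\beta\bigr).
\end{equation}
If $\Pi$ is discrete, $\delta\le1/e$, and each atom $\beta$ uses $k=\log\frac{1}{\delta\Pi(\{\beta\})}$, then $\hat L\ge L_\beta$ for all atoms.
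\item For a general prior, enlarge the parameter to $(\beta,j)$, $j=1,2,\dots$, with prior $\Pi(\dd\beta)/\{j(j+1)\}$ and level $k_j=j+\log(1/\delta)$.
Fix $Q$ and $(\rho_\beta)$ with $B_\beta\le B$ for $Q$-almost all $\beta$, and let $0<x\le1+\log(1/\delta)$.
With $\bar k$ as in \eqref{eq:new}, with probability at least $1-4e^{-x}$,
\[
\hat L\ge\EE_QV_\beta-\cE_n\bigl(\bar k,x,\EE_Q\sigma_\beta^2(\rho_\beta),K_\cA,B\bigr).
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{pf:oracle}.
Taking $B_\beta\equiv1/\varepsilon$ gives \eqref{eq:new}.
By Theorem~\ref{thm:pac}, these inequalities also bound the regret of $d_{\hat Q^\Lambda}$ and of $d_{\hat\beta}$, with $\delta$ added to the failure probability.
Only the comparator's variance and cap appear, so poorly covered rules elsewhere in the class do no harm.
The nuisance model need not be correct.

\subsection{Learned Caps under Weak Overlap}\label{sec:cap}

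Without overlap the efficient variance can be infinite, and another benchmark is needed.
Let $\cM$ be the set of laws of $Z$ with propensity $\pi$. For a rule $d$, define
\[
\omega_d(\kappa)=\sup\bigl\{\EE_PT-\EE_{P'}T:\ P'\in\cM,\ \KL(P\|P')\le\kappa\bigr\}.
\]

Let there be $M$ rules and let $\delta\le1/16$.
Put $r=\lceil\log(2M/\delta)\rceil$ and $k=r+\log(4r)$, and assume $n\ge r$.
For each $\beta$, find the observation with the $r$th largest value of $T$, breaking ties at random, and call this value $\hat B$.
Let $\tilde L_\beta$ be the bound $L_\beta$ computed from the other $n-1$ observations, in their original order, with cap $\hat B$ and level $k$.
If $\hat B=0$, set $\tilde L_\beta=0$.

\begin{theorem}[Adaptation to the overlap]\label{thm:cap}
The following hold for every $\pi$ and every $P\in\cM$.
\begin{enumerate}
\item With probability at least $1-\delta$, $V^\ast(d_\beta)\ge\tilde L_\beta$ for all $\beta$.
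\item Fix $\beta$, $\rho$ and $0<x\le k$. With probability at least $1-e^{-r}-8re^{-x}$, $\tilde L_\beta$ satisfies \eqref{eq:single} with sample size $n-1$ and cap $\hat B$.
\item Fix $\beta$ and $\rho$, and let $\Delta^2=\EE_{\alpha\sim\rho}\EE[(\nu_\alpha-\mu)^2/p]$. With probability at least $1-2\delta/M$,
\[
V_{\uR}(d_\beta)-\tilde L_\beta\le C\Biggl(1+\sqrt{\frac{\KL(\rho\|\Pi_\beta)}{r}}\Biggr)\omega_{d_\beta}\Bigl(\frac rn\Bigr)+C\Delta\sqrt{\frac rn},
\]
where $C$ is a universal constant.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{pf:cap}.
One deploys the rule with the largest $\tilde L_\beta$.
By part (ii), learning the cap preserves the leading constant as $M\to\infty$.
Part (iii) requires no moment or tail condition on the weights when $\Delta=0$.

\section{Lower Bounds}\label{sec:lower}

\subsection{A Limit at Every Distribution}

\begin{theorem}[Distribution-specific lower bound]\label{thm:instance}
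Fix $d$, $\pi$, $U$ and $\delta\le1/16$.
Let $L$ be a possibly randomized statistic with $\PP(L>V^\ast(d))\le\delta$ in every model satisfying Assumptions~\ref{ass:id} and~\ref{ass:cert}.
Then, under every $P\in\cM$, with probability at least $1/2$,
\[
V_{\uR}(d)-L\ge\tfrac14\,\omega_d\bigl(\log(1/\delta)/n\bigr).
\]
\end{theorem}
The proof, in Appendix~\ref{pf:instance}, is the standard change of measure; compare \citet{wang2026}.
The new point is that Theorem~\ref{thm:cap} matches it.
Suppose that $\Delta=0$ and that $\log M$ and $\KL(\rho\|\Pi_\beta)$ are $O(\log(1/\delta))$.
By Lemma~\ref{lem:modulus}(i) below, the two bounds then agree up to a constant that does not depend on $n$, $\pi$ or $P$.

\subsection{Sharpness of the Complexity Terms}

Here $U=0$ and $R^\ast=R$, and scores use the cap $1/\varepsilon$.
The regret of a policy $\hat d$ is $\max_\beta V^\ast(d_\beta)-V^\ast(\hat d)$.
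A procedure is \emph{proper} if it returns a rule in the class or a Gibbs policy over the class.

\begin{theorem}[Minimax lower bounds]\label{thm:minimax}
\leavevmode
\begin{enumerate}
\item Fix $\sigma>0$ and $\gamma\in(0,1)$.
For every large $M$ there are a propensity with strict overlap, $M$ rules and one nuisance function with the following property.
For all large $n$ and every procedure, proper or not, there is a law under which all scores have variance at most $\sigma^2$ and, with probability at least $1-\gamma$, the regret is at least
\[
(1-\gamma)^2\,\sigma\sqrt{2\log M/n}.
\]
\item Let $2\le M\le N$, $\varepsilon\le1/2$, $\sigma^2\le1/\varepsilon$ and $\log N/(n\varepsilon)\le\min(1,\sigma^2)$.
There are a propensity $\pi\ge\varepsilon$, at most $M$ rules and at most $N$ nuisance functions with the following property.
For every proper procedure there is a law whose regression function is in the nuisance class, under which every rule has efficient variance at most $\sigma^2$ and, with probability at least $1/192$, the regret is at least
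\[
c\,\sqrt{\log M}\,\sqrt{\frac{\sigma^2}{n}+\frac{\log N}{(n\varepsilon)^2}},
\]
where $c>0$ is a universal constant.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{pf:minimax}.
To compare, apply Theorem~\ref{thm:oracle}(i) with uniform priors and fixed $\delta=e^{-x}\le10^{-3}$.
As $n\to\infty$ and then $M\to\infty$, it gives regret at most $(1+o(1))\sigma\sqrt{2\log M/n}$, so the constant $\sqrt2$ is exact.
When $N\ge M$, its term $25k/(n\varepsilon)$ is $O(\sqrt{\log M\log N}/(n\varepsilon))$.
Hence the expression in (ii) is the minimax rate for proper procedures throughout the stated range.

\section{Discussion}\label{sec:discussion}

The policy and the nuisance play different roles in a lower confidence bound.
Selecting a policy creates a multiplicity problem, whose price is $\sigma\sqrt{2K_\cB/n}$.
Selecting a nuisance affects only the variance, and its price is of order $\sqrt{K_\cA K_\cB}/(n\varepsilon)$.
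Separating the two keeps the general Bayes structure of PROWL and gives both terms their optimal size.

The results have limits.
We improve the guarantee \eqref{eq:old}, but $\hat L$ need not exceed the PROWL bound on every sample, particularly for small $n$.
The constant $\sqrt2$ is sharp for large classes and over all designs; for one rule at a fixed confidence level, a Gaussian quantile is asymptotically smaller.
We do not know whether improper procedures can avoid the second-order term in Theorem~\ref{thm:minimax}(ii).
Derandomization is by a single draw, and we prove nothing about the posterior mode or the majority vote.
Finally, the method uses known propensities, depends on the order of the sample, and keeps a nuisance posterior for each rule.
We have not studied it numerically.

\appendix
\section{Additional Theory}

\subsection{Auxiliary PAC-Bayes Tools}

We use two standard facts \citep[Section~4.9 and Theorem~2.10]{blm2013}.
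The first is the Donsker--Varadhan inequality.
If $h$ is real-valued and bounded on one side and $\KL(Q\|\Pi)<\infty$, then
\begin{equation}\label{eq:DV}
\EE_Qh-\KL(Q\|\Pi)\le\log\EE_\Pi e^h .
\end{equation}
For $h$ bounded above, equality holds exactly at $Q\propto e^h\Pi$.
The second is Bernstein's inequality.
If $H_1,\dots,H_n$ are i.i.d.\ in $[0,b]$ with mean $v$, then with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:bern}
\textstyle\sum_iH_i\le nv+\sqrt{2nbvx}+bx/3 .
\end{equation}
The next lemma is a form of the inequality of \citet{fan2015}, as used by \citet{wsr2024}.

\begin{lemma}[Exponential inequality]\label{lem:exp}
For every $\beta$ and $t\in[-1,1]$,
\[
\EE\exp\Bigl\{t\sum_i\lambda_i(\Gamma_i-V_\beta)-t^2\Psi_\beta\Bigr\}\le1 .
\]
In particular, $\EE\exp(G_\beta-V_\beta\Lambda_\beta)\le1$.
\end{lemma}
The proof is in Appendix~\ref{pf:exp}.

\subsection{Capped Variance and the Modulus}

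Fix a rule $d$ and $B\ge0$, write $\omega=\omega_d$, and define
\begin{gather*}
b=\EE(T-B)_+,\qquad \mu_B=\EE[T\wedge B\mid X],\\
\varphi=T\wedge B+\Bigl(1-\frac Ip\Bigr)\mu_B-\EE\mu_B,\qquad s^2=\EE\varphi^2 .
\end{gather*}

\begin{lemma}[Variance decomposition]\label{lem:var}
We have $|\varphi|\le2B$, $\EE[\varphi\mid X,A]=\mu_B-\EE\mu_B$ and $\EE[\varphi\,(T\wedge B)]=s^2$. Moreover,
\[
s^2\le\Var\Gamma^\alpha\le s^2+2\EE[(\nu_\alpha-\mu)^2/p]+2Bb .
\]
\end{lemma}
The proof is in Appendix~\ref{pf:var}.

\begin{lemma}[Lower bounds on the modulus]\label{lem:modulus}
Let $\kappa>0$.
\begin{enumerate}
\item The function $\omega$ is nondecreasing, and $\omega(t\kappa)\le t\omega(\kappa)$ for $t\ge1$.
\item If $P(T>B)\le4\kappa$ and $P(T\ge B)\ge\kappa/8$, then
\[
b\le8\omega(\kappa),\qquad B\kappa\le16\omega(\kappa),\qquad s\sqrt\kappa\le64\omega(\kappa).
\]
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{pf:modulus}.
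At such a cap, the bias, range and variance terms of the oracle inequality are each controlled by the modulus.

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:score}}\label{pf:score}
\begin{proof}
Let $g=g(X)$ satisfy $0\le g\le Bp$, and consider $T\wedge B+(1-I/p)g$.
If $I=0$ or $p=0$, it equals $g\in[0,B]$.
Otherwise it is the sum of a term in $[0,B]$ and a term in $[-B,0]$.
Also $\EE[(1-I/p)g\mid X]=0$.
Thus $|\Gamma^\alpha|\le B$, $|\xi_i^\alpha|\le2B$ and $\EE\Gamma^\alpha=V_\beta$.
Since $\hat\rho_i$ depends only on $Z_{1:i-1}$, the first assertions follow, using \eqref{eq:dom}.

The function $y\mapsto\exp\{-y^2/(8B^2)\}$ is concave on $[-2B,2B]$, so
\[
\exp\{-\xi_i^2/(8B^2)\}\ge\EE_{\hat\rho_i}\exp\{-(\xi_i^\alpha)^2/(8B^2)\}.
\]
Put $S^\alpha=\sum_i(\xi_i^\alpha)^2$.
The product of the right sides over $i$ telescopes to $\EE_{\Pi_\beta}\exp\{-S^\alpha/(8B^2)\}$.
We may assume $\KL(\rho\|\Pi_\beta)<\infty$, and then \eqref{eq:DV} gives
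\[
S_n\le D:=\EE_\rho S^\alpha+8B^2\KL(\rho\|\Pi_\beta).
\]
By the updating formula for a sample variance, $\sum_i(1-1/i)(\xi_i^\alpha)^2$ is $n$ times the sample variance of $\Gamma^\alpha$.
Since $\sum_ii^{-2}<1.645$, the Cauchy--Schwarz inequality gives
\[
\sum_i(\xi_i^\alpha)^2/i\le2B\sum_i|\xi_i^\alpha|/i\le2.57B\sqrt{S^\alpha}.
\]
Averaging over $\rho$ and using Jensen's inequality, we obtain
$D\le n\hat\sigma_\beta^2(\rho)+8B^2\KL(\rho\|\Pi_\beta)+2.57B\sqrt D$.
Finally, $D\le u+v\sqrt D$ with $u,v\ge0$ implies $\sqrt D\le\sqrt u+v$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pac}}\label{pf:pac}
\begin{proof}
We have $G_\beta\le n/2$ and $0<\Lambda_\beta\le n/(2\inf B_\beta)$, so all exponents below are bounded above.
Posteriors with infinite divergence have $\LCB=-\infty$ and can be ignored.

(i) By Lemma~\ref{lem:exp}, Tonelli's theorem and Markov's inequality, $\EE_\Pi\exp(G_\beta-V_\beta\Lambda_\beta)\le1/\delta$ with probability at least $1-\delta$.
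On this event, \eqref{eq:DV} gives, for all $Q$,
\[
\EE_Q[\Lambda_\beta V_\beta]\ge\EE_QG_\beta-\KL(Q\|\Pi)-\log(1/\delta).
\]
Divide by $\EE_Q\Lambda_\beta$ and use $V_\beta\le V^\ast(d_\beta)$.

(ii) The integral is continuous and strictly decreasing in $v$, with limits $\infty$ and $0$, so the root exists and is unique.
Inequality \eqref{eq:DV} with $h=G_\beta-\hat L\Lambda_\beta$ rearranges to $\LCB(Q)\le\hat L$, with equality exactly at $\hat Q$.

(iii) If $V_\beta<\hat L$, then $G_\beta-\hat L\Lambda_\beta\le G_\beta-V_\beta\Lambda_\beta$. Hence
\[
\PP(V_{\hat\beta}<\hat L)=\delta\,\EE\int\1\{V_\beta<\hat L\}e^{G_\beta-\hat L\Lambda_\beta}\Pi(\dd\beta)
\le\delta\int\EE e^{G_\beta-V_\beta\Lambda_\beta}\Pi(\dd\beta)\le\delta.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rate}}\label{pf:rate}
\begin{proof}
Write $c=2B$, so that $a_0=c(1+\sqrt{2k})$.
Then $c\lambda_i\le c\sqrt{2k}/a_{i-1}<1$.

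Fix $i$ and put $u=\sqrt{S_{i-1}}$, $u'=\sqrt{S_i}$ and $\bar u=(u+u')/2$.
Since $a_{i-1}=u+a_0$ and $a_{i-1}-c\sqrt{2k}=u+c$,
\[
\frac{\lambda_i^2\xi_i^2}{2(1-c\lambda_i)}\le\frac{ki}{n}\cdot\frac{\xi_i^2}{(u+a_0)(u+c)}=\frac{2ki}{n}\cdot\frac{\bar u\,(u'-u)}{(u+a_0)(u+c)} .
\]
As $\bar u\le u+c/2$ and $a_0\ge c$,
\[
\bar u(\bar u+a_0)\le u^2+(a_0+c)u+\frac{c^2}4+\frac{a_0c}2\le(u+a_0)(u+c).
\]
The $i$th term of $\Psi_\beta$ is therefore at most
\[
\frac{2ki}{n}\cdot\frac{u'-u}{\bar u+a_0}=\frac{2ki}{n}\cdot\frac{2(a_i-a_{i-1})}{a_i+a_{i-1}}\le\frac{2ki}{n}\log\frac{a_i}{a_{i-1}},
\]
where we used $\log y\ge2(y-1)/(y+1)$ for $y\ge1$.
Summation by parts gives
\[
\Psi_\beta\le\frac{2k}{n}\sum_{i=1}^n\log\frac{a_n}{a_{i-1}} .
\]
Let $y_i=\lambda_ia_n/\sqrt{2k}=\sqrt{i/n}\,a_n/a_{i-1}$. Since $n!\ge(n/e)^n$,
\[
\sum_i\log\frac{a_n}{a_{i-1}}=\sum_i\log y_i+\frac12\log\frac{n^n}{n!}\le\sum_i\log y_i+\frac n2 .
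\]
Using $1+\log y\le y$, we conclude that
\[
k+\Psi_\beta\le\frac{2k}{n}\sum_i(1+\log y_i)\le\frac{2k}{n}\sum_iy_i=\frac{\sqrt{2k}\,a_n}{n}\,\Lambda_\beta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{pf:oracle}
\begin{proof}
(i) The event $L_\beta>V_\beta$ is the event $G_\beta-V_\beta\Lambda_\beta>k$, which has probability at most $e^{-k}$ by Lemma~\ref{lem:exp}.

Let $t=\sqrt{x/k}\le1$, so that $x/t=tk$.
By Lemma~\ref{lem:exp} at $-t$, with probability at least $1-e^{-x}$,
\[
\sum_i\lambda_i(\Gamma_i-V_\beta)\ge-t\Psi_\beta-x/t=-t(k+\Psi_\beta).
\]
On this event, Proposition~\ref{prop:rate} gives
\begin{equation}\label{eq:short}
V_\beta-L_\beta\le(1+t)\frac{k+\Psi_\beta}{\Lambda_\beta}\le\bigl(\sqrt{2k}+\sqrt{2x}\bigr)\frac{a_n}{n}.
\end{equation}
Write $\sigma^2=\sigma_\beta^2(\rho)$ and $K=\KL(\rho\|\Pi_\beta)$.
The variables $H_i=\EE_{\alpha\sim\rho}(\Gamma^\alpha(Z_i)-V_\beta)^2$ are i.i.d.\ in $[0,4B^2]$ with mean $\sigma^2$, and $n\hat\sigma_\beta^2(\rho)\le\sum_iH_i$.
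By \eqref{eq:bern}, $\sum_iH_i\le(\sigma\sqrt n+B\sqrt{2x})^2$ with probability at least $1-e^{-x}$.
Proposition~\ref{prop:score} then yields
\begin{align*}
a_n&\le\sqrt{n\sigma^2+8B^2K}+B\sqrt{2x}+4.57B+2B\sqrt{2k}\\
&\le\sqrt{n\sigma^2+8B^2K}+6.25B\sqrt{2k},
\end{align*}
because $x\le k$ and $k\ge1$.
Insert this in \eqref{eq:short}, and use $\sqrt{2k}+\sqrt{2x}\le2\sqrt{2k}$ on the last term, to obtain \eqref{eq:single}.

For a discrete prior, the atom $\beta$ alone contributes $\Pi(\{\beta\})e^k=1/\delta$ to the integral in Theorem~\ref{thm:pac}(ii) at $v=L_\beta$.
Hence $\hat L\ge L_\beta$.

(ii) We may assume that $K_\cA$ and $K_\cB$ are finite.
Let $v$ be the claimed lower bound, and let $f(\beta,j)$ be the right side of \eqref{eq:single} with $k=k_j$ and $\rho=\rho_\beta$.
Let $j_\beta$ be the largest $j\ge1$ with $f(\beta,j)\ge v$, or $0$ if there is none.
It is finite because $f(\beta,j)\to-\infty$ as $j\to\infty$.
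Define the nonrandom measure
\[
\tau(\dd\beta)=\1\{j_\beta\ge1\}\frac{e^{j_\beta}}{j_\beta(j_\beta+1)}\Pi(\dd\beta).
\]

We claim that $\tau(\cB)>2$.
Otherwise $\EE_\Pi[e^{j_\beta}/(j_\beta+1)^2]\le3$, and \eqref{eq:DV} gives
\[
\EE_Q[j_\beta-2\log(j_\beta+1)]\le K_\cB+\log3 .
\]
So $J=1+\EE_Qj_\beta$ is finite, and $J-2\log J\le K_\cB+1+\log3$ by Jensen's inequality.
The number $J_0=K_\cB+2\log(1+K_\cB)+6$ is at most $6(1+K_\cB)$, so
\[
J_0-2\log J_0\ge K_\cB+6-2\log6>K_\cB+1+\log3 .
\]
As $y-2\log y$ increases on $[2,\infty)$, we get $J\le J_0$, that is, $\EE_Qk_{j_\beta+1}\le\bar k$.
The Cauchy--Schwarz inequality now gives $\EE_Qf(\beta,j_\beta+1)\ge v$.
But $f(\beta,j_\beta+1)<v$ for every $\beta$. This contradiction proves the claim.

Restrict $\tau$ to $\{j_\beta\le j^\ast\}$, with $j^\ast$ so large that the restricted mass, which is finite, is at least $2$.
Call $\beta$ bad if $L_{(\beta,j_\beta)}<v$.
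By part (i), each $\beta$ with $j_\beta\ge1$ is bad with probability at most $2e^{-x}$.
By Tonelli's theorem and Markov's inequality, with probability at least $1-4e^{-x}$ the bad set carries at most half of the restricted mass.
The remaining set then has $\tau$-mass at least $1$, and on it $G_{(\beta,j_\beta)}-v\Lambda_{(\beta,j_\beta)}\ge j_\beta+\log(1/\delta)$.
So the integral in Theorem~\ref{thm:pac}(ii) is at least $1/\delta$ at $v$, and $\hat L\ge v$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cap}}\label{pf:cap}
\begin{proof}
Fix $\beta$, let $T_i$ be the value of $T$ at $Z_i$, and put $\kappa=r/n$.
Break ties with independent uniform variables $\zeta_i$.
Let $W_i$ be $P(T>t)+\zeta_iP(T=t)$ evaluated at $t=T_i$.
The $W_i$ are i.i.d.\ uniform on $[0,1]$, and the selected index $J$ is almost surely that of the $r$th smallest $W_i$.
Treating $\hat B$ as fixed inside $P$, we have
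\begin{equation}\label{eq:quant}
P(T>\hat B)\le W_J\le P(T\ge\hat B).
\end{equation}
The binomial Chernoff bound and a union bound give, respectively,
\begin{equation}\label{eq:order}
\PP(W_J>4\kappa)\le e^{-9r/8}\le e^{-r},\qquad
\PP(W_J<\kappa/8)\le\binom nr\Bigl(\frac\kappa8\Bigr)^r\le\Bigl(\frac e8\Bigr)^r\le e^{-r}.
\end{equation}
If events $F_1,\dots,F_n$ satisfy $\PP(F_j\mid Z_j,\zeta_j)\le\eta$, it follows that
\begin{equation}\label{eq:transfer}
\PP(F_J\cup\{W_J>4\kappa\})\le e^{-r}+\sum_j\PP(F_j,\ W_j\le4\kappa)\le e^{-r}+4r\eta .
\end{equation}
Let $L^{(j)}$ be the bound computed without observation $j$ and with cap $T_j$.
Given $(Z_j,\zeta_j)$, this cap is fixed and the other observations are i.i.d., so Theorem~\ref{thm:oracle}(i) applies to $L^{(j)}$.
Its two probability statements hold trivially if $T_j=0$.

For (i), take $F_j=\{L^{(j)}>V^\ast(d_\beta)\}$ and $\eta=e^{-k}$.
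The right side of \eqref{eq:transfer} is $2e^{-r}\le\delta/M$, and we sum over $\beta$.
For (ii), let $F_j$ be the failure of \eqref{eq:single} for $L^{(j)}$, and take $\eta=2e^{-x}$.

For (iii), use the latter events with $x=k$.
By \eqref{eq:order} and \eqref{eq:transfer}, outside an event of probability $4e^{-r}\le2\delta/M$, the conclusion of (ii) holds and $\kappa/8\le W_J\le4\kappa$.
By \eqref{eq:quant}, Lemma~\ref{lem:modulus}(ii) then applies with $B=\hat B$.
Since $r\ge4$, we have $k\le2r$ and $n-1\ge n/2$.
Hence \eqref{eq:single} and Lemma~\ref{lem:var} give, for a universal $C'$,
\[
V_{\uR}(d_\beta)-\tilde L_\beta\le b+C'\Bigl\{s\sqrt\kappa+\Delta\sqrt\kappa+\sqrt{B\kappa\,b}+B\kappa\sqrt{\KL(\rho\|\Pi_\beta)/r}+B\kappa\Bigr\}.
\]
By Lemma~\ref{lem:modulus}(ii), each of $b$, $B\kappa$ and $s\sqrt\kappa$ is at most $64\,\omega_{d_\beta}(\kappa)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:instance}}\label{pf:instance}
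\begin{proof}
Every $P'\in\cM$ arises from a model with $V^\ast(d)=\EE_{P'}T$.
Indeed, given $X$, draw $R^a$ independently of $A$ from $P'(R\in\cdot\mid X,A=a)$, taking $R^a=0$ if $\pi(a\mid X)=0$, and set $(R^\ast)^a=(R^a-U(X,a,R^a))_+$.
Thus $F=\{L>\EE_{P'}T\}$ has probability at most $\delta$ under $P'$.

Let $\kappa=\log(1/\delta)/n$ and suppose that $\KL(P\|P')\le\kappa/4$.
If $q$ is the probability of $F$ under $P$, the data-processing inequality gives
\[
q\log(1/\delta)-\log2\le n\KL(P\|P')\le\tfrac14\log(1/\delta).
\]
Since $\delta\le1/16$, this forces $q\le1/2$.
Letting $\EE_{P'}T$ decrease to $\EE_PT-\omega_d(\kappa/4)$ shows that $L\le\EE_PT-\omega_d(\kappa/4)$ with probability at least $1/2$.
Lemma~\ref{lem:modulus}(i) completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{pf:minimax}
\begin{proof}
In all constructions $\pi(1\mid x)=\varepsilon$, and the reward in arm $-1$ is identically $1/2$.

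(i) Take $\varepsilon=1/(4M\sigma^2)$, which is at most $1/2$ for large $M$.
Let $X$ be uniform on $\{1,\dots,M\}$, let $d_j$ treat only the point $j$, and let $\nu\equiv1/2$.
Put $u=(1-\gamma)M\sigma\sqrt{2\log M/n}$.
Under $P_0$, treated rewards are Bernoulli with mean $1/2-\gamma u$.
The law $P_j$ differs only in that the mean at $j$ is $1/2+u$.
The score of $d_l$ is $1/2+\1\{X=l,A=1\}(R-1/2)/\varepsilon$, so its variance is at most $1/(4M\varepsilon)=\sigma^2$.

If the output treats the point $l$ with probability $q_l$, its regret under $P_j$ is
\[
\frac uM\Bigl(1-q_j+\gamma\sum_{l\ne j}q_l\Bigr).
\]
Let $F_j$ be the event that this expression is below $(1-\gamma)u/M$, the claimed bound.
On $F_j$ we have $q_j>\gamma$ and $\sum_lq_l\le2/\gamma$.
So at most $2/\gamma^2$ of these events occur together, and some $j$ has $\PP_0(F_j)\le2/(\gamma^2M)$.

Let $\ell_j$ be the log-likelihood ratio of the sample for $P_j$ against $P_0$.
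An observation contributes to it only if $X=j$ and $A=1$, which has probability $\varepsilon/M$.
Given this, as $u\to0$, its contribution has $P_j$-mean $(2+o(1))(1+\gamma)^2u^2$ and second moment $(4+o(1))(1+\gamma)^2u^2$.
Since $n\varepsilon u^2/M=(1-\gamma)^2(\log M)/2$, the mean and variance of $\ell_j$ tend to $(1-\gamma^2)^2\log M$ and $2(1-\gamma^2)^2\log M$ as $n\to\infty$.
With $h=(1-\gamma^2)\log M$, Chebyshev's inequality gives
\[
\PP_j(F_j)\le e^h\PP_0(F_j)+\PP_j(\ell_j>h)\le\frac{2}{\gamma^2M^{\gamma^2}}+\frac{2+o(1)}{\gamma^4\log M}.
\]
The right side does not depend on the procedure, and it is at most $\gamma$ for large $M$ and then large $n$.

(ii) Let $m=\lfloor\log_2M\rfloor$.
We use $m$ disjoint cells, and the class of the $2^m$ rules that treat a union of cells.
Let $\tau_j$ be the gain in value from treating cell $j$.
A proper procedure treats cell $j$ with some probability $q_j$, and its regret is
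\[
\mathrm{Reg}=\sum_j\{(\tau_j)_+-q_j\tau_j\}\in\Bigl[0,\sum_j|\tau_j|\Bigr].
\]
Suppose that a prior on laws satisfies, for some $t>0$ and every $j$,
\begin{equation}\label{eq:prior}
\EE\tau_j=0,\quad\EE\tau_j^2=t^2,\quad\EE|\tau_j|\ge\frac t{\sqrt3},\quad\EE\bigl|\EE[\tau_j\mid Z_{1:n}]\bigr|\le\frac t{\sqrt{12}} .
\end{equation}
Then $\EE(\tau_j)_+\ge t/(2\sqrt3)$ and $\EE[q_j\tau_j]\le\EE(\EE[\tau_j\mid Z_{1:n}])_+\le t/(2\sqrt{12})$.
Hence $\EE\,\mathrm{Reg}\ge mt/\sqrt{48}$, while $\EE\,\mathrm{Reg}^2\le m^2t^2$.
The Paley--Zygmund inequality gives $\PP(\mathrm{Reg}\ge mt/14)\ge1/192$, and the same holds under some law in the support of the prior.
We construct two such priors.
In each, the nuisance class is the set of regression functions of the laws in the support.

\emph{First construction.}
Let $X$ be uniform on $m$ points, one per cell, and draw independent uniform signs $y_1,\dots,y_m$.
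Put $h^2=m/(18n\varepsilon)$. Then $h\le1/2$, because $m\le\log_2N\le n\varepsilon/\log2$.
The treated reward at $j$ is $(1+\sigma\sqrt\varepsilon\,\chi)/2\in[0,1]$, where $\chi$ is a sign with mean $hy_j$.
There are $2^m\le N$ regression functions.
With $\nu\equiv1/2$ every score has variance at most $\sigma^2/4$, and by Lemma~\ref{lem:var} the efficient variance is no larger.
Here $\tau_j=ty_j$ with $t=\sigma\sqrt\varepsilon\,h/(2m)$.

The quantity $\EE|\EE[y_j\mid Z_{1:n}]|$ is the total variation distance between the laws of the sample given $y_j=1$ and $y_j=-1$.
With the other signs fixed, their divergence is
\[
\frac{n\varepsilon}{m}\,h\log\frac{1+h}{1-h}\le\frac{3n\varepsilon h^2}{m}=\frac16 .
\]
By convexity and Pinsker's inequality, the distance is at most $1/\sqrt{12}$.
So \eqref{eq:prior} holds with $mt=\frac\sigma2\sqrt{m/(18n)}$.

\emph{Second construction.}
Let $\ell=\lfloor(\log_2N)/m\rfloor\ge1$.
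Cell $j$ consists of $\ell$ points $(j,l)$, each of mass $w=1/(12n\varepsilon)$.
Their total mass is $m\ell w\le\min(1,\sigma^2)$.
The remaining mass is on one further point, where both rewards are $1/2$.
The treated reward at $(j,l)$ is the constant $(1+y_{jl})/2$, where the $y_{jl}$ are independent uniform signs under the prior.
There are $2^{m\ell}\le N$ regression functions.
The efficient score of a rule equals $\mu$, so its variance is at most $m\ell w/4\le\sigma^2$.

Here $\tau_j=\frac w2\sum_ly_{jl}$ and $t=w\sqrt\ell/2$.
Since $\EE\tau_j^4\le3t^4$, H\"older's inequality gives $\EE|\tau_j|\ge t/\sqrt3$.
The posterior mean of $\tau_j$ is the same sum restricted to the points observed under treatment.
Each point is so observed with probability at most $nw\varepsilon=1/12$, independently of the signs.
The posterior mean thus has second moment at most $t^2/12$.
So \eqref{eq:prior} holds with $mt=\sqrt{m\cdot m\ell}/(24n\varepsilon)$.

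Finally, $m\ge\frac12\log_2M$ and $m\ell\ge\frac12\log_2N$.
Use the first construction if $\sigma^2\ge\log N/(n\varepsilon^2)$, and the second otherwise.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exp}}\label{pf:exp}
\begin{proof}
For $0\le u<1$ and $z\ge-u$,
\begin{equation}\label{eq:log}
z-\log(1+z)=\int_0^z\frac{y}{1+y}\dd y\le\frac{z^2}{2(1-u)} .
\end{equation}
Apply this with $z=t\lambda_i\xi_i$ and $u=2B\lambda_i$.
The variable $m_i=\Gamma_i-\xi_i=\EE_{\hat\rho_i}m_i^\alpha$ depends only on $Z_{1:i-1}$, so
\[
\EE\Bigl[\exp\Bigl\{t\lambda_i\xi_i-\frac{t^2\lambda_i^2\xi_i^2}{2(1-2B\lambda_i)}\Bigr\}\Bigm|Z_{1:i-1}\Bigr]
\le1+t\lambda_i(V_\beta-m_i)\le e^{t\lambda_i(V_\beta-m_i)}.
\]
Divide by the right side, note that $\xi_i-(V_\beta-m_i)=\Gamma_i-V_\beta$, and iterate over $i$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:var}}\label{pf:var}
\begin{proof}
Since $T\wedge B\le BI$, we have $0\le\mu_B\le\mu\wedge Bp$.
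The first paragraph of Appendix~\ref{pf:score} then gives $|\varphi|\le2B$.
As $T$ vanishes when $I=0$, we have $\EE[T\wedge B\mid X,A]=(I/p)\mu_B$, which gives $\EE[\varphi\mid X,A]=\mu_B-\EE\mu_B$.
This is a function of $X$, so $\varphi$ is orthogonal to $(1-I/p)g(X)$ whenever $|g|\le Bp$.
Taking $g=\mu_B$ gives $\EE[\varphi\,(T\wedge B)]=s^2$.
Taking $g=\nu_\alpha\wedge Bp-\mu_B$ gives
\[
\Var\Gamma^\alpha=s^2+\EE\Bigl[\frac{1-p}{p}\,g^2\Bigr].
\]
To finish, note that $|g|\le|\nu_\alpha-\mu|+(\mu\wedge Bp-\mu_B)$, that $(\mu\wedge Bp-\mu_B)^2\le Bp(\mu-\mu_B)$, and that $\EE[\mu-\mu_B]=b$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:modulus}}\label{pf:modulus}
\begin{proof}
(i) Monotonicity is clear.
If $P'\in\cM$ and $\KL(P\|P')\le t\kappa$, then $P''=(1-1/t)P+P'/t$ lies in $\cM$, and $\KL(P\|P'')\le\kappa$ by convexity.
Also $\EE_PT-\EE_{P''}T=(\EE_PT-\EE_{P'}T)/t$.

(ii) Let $g(Z)\in[0,1]$.
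Obtain $P'$ by drawing $Z\sim P$ and resetting $R$ to zero with probability $g(Z)/2$.
Then $P'\in\cM$ and $P'\ge(1-g/2)P$, so $\KL(P\|P')\le-\EE\log(1-g/2)\le\EE g$.
Resetting $R$ makes $T$ zero, and therefore
\[
\EE[gT]\le2\omega(\EE g).
\]
The choice $g=\1\{T>B\}$ gives $b\le2\omega(4\kappa)\le8\omega(\kappa)$.
The choice $g=\kappa\1\{T\ge B\}/\{8P(T\ge B)\}$ gives $B\kappa/8\le2\omega(\kappa/8)\le2\omega(\kappa)$.

If $s\le4B\sqrt\kappa$, then $s\sqrt\kappa\le4B\kappa\le64\omega(\kappa)$.
Otherwise put $t=\sqrt\kappa/s$, so that $2Bt\le1/2$ and $|t\varphi|\le1/2$, and let $\dd P'=(1-t\varphi)\dd P$.
By Lemma~\ref{lem:var}, $\EE[\varphi\mid X,A]$ has mean zero and does not depend on $A$, so $P'\in\cM$.
By \eqref{eq:log} with $u=1/2$, $\KL(P\|P')=-\EE\log(1-t\varphi)\le t^2s^2=\kappa$. Hence
\[
\omega(\kappa)\ge t\,\EE[\varphi T]=ts^2+t\,\EE[\varphi\,(T-B)_+]\ge s\sqrt\kappa-b/2,
\]
and $s\sqrt\kappa\le5\omega(\kappa)$.
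\end{proof}

\end{document}
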